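\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lest}{\leq_{\mathrm{st}}}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

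\begin{document}
\title{Real Versus Complex Data in Colored Noise: A Superposition Law for Eigenvalue Counts with Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals in colored Gaussian noise of unknown covariance are commonly detected by counting the eigenvalues of the whitened sample covariance matrix that exceed a threshold. For complex data the law of this count is given by a determinant. For real data the eigenvalue density has no such form once a signal is present. We show that the two cases are nevertheless linked by an exact identity, for every population covariance. Let the dimension be $m\geq2$, with $n\geq m$ noise-only samples and $p\geq2$ signal-plus-noise samples. Add the count of the real problem to that of an independent real problem, reduced by one dimension along an explicit random direction. Half of the sum, rounded down, has exactly the law of the count of the reduced complex problem. This extends the superposition law of Forrester and Rains from the null hypothesis to all covariance alternatives, one threshold at a time. As a consequence, the complex count can be coupled to lie within one of the average of two independent real counts with the same parameters, whatever the dimension, covariance and threshold. The same bound holds for Wishart matrices with arbitrary covariance and for the Gaussian orthogonal and unitary ensembles with arbitrary mean.
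\end{abstract}

\section{Introduction}

A receiver that works in noise of unknown covariance can whiten its observations with a record of noise-only samples, and then inspect the eigenvalues of the resulting $F$-matrix \cite{NS}. The number of eigenvalues above a threshold estimates the number of signals. Roy's largest root test declares a signal when this number is positive. The law of the count at each threshold also determines the cumulative distribution function (c.d.f.) of every ordered eigenvalue.

For complex data and one signal, Chamain, Dharmawansa, Atapattu and Tellambura obtained a finite dimensional c.d.f.\ of the largest root and used it to study the receiver operating characteristic (ROC) \cite{CDAT,CDAT2}. Determinant formulas for complex data with arbitrary covariance are given in \cite{Kumar}. These results rest on the evaluation of an integral over the unitary group. As noted in \cite{CDAT}, the orthogonal group integral in the real density \cite{James} has no comparable evaluation. The real case has therefore been studied separately. For the $F$-matrix there are zonal polynomial series \cite{Muirhead,DE}, a Pfaffian under the null hypothesis \cite{Chiani}, approximations for one strong signal \cite{JN}, and formulas for the mean density \cite{WWKK}. For Wishart matrices there are limit laws with finitely many spikes \cite{Mo,BV}, and a dual matrix integral for the largest eigenvalue \cite{WKG}.

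Under the null hypothesis, the real and complex problems are directly related. Merge the spectra of two independent real Jacobi ensembles of sizes $m$ and $m-1$ with the same weight, and keep every second point. The result is a complex Jacobi ensemble of size $m-1$. This theorem is due to Forrester and Rains \cite{FR}, following Dyson and Gunson in the circular case \cite{Dyson,Gunson}. Its proof uses the product form of the null density, which a single signal destroys. We know of no earlier superposition law for a general population covariance.

In this paper we prove such a law for the count at any one threshold (Theorem~\ref{thm:main}). The new feature is that the smaller problem is obtained by eliminating a random direction, whose density is elementary. From this identity we deduce a comparison that is uniform in all parameters (Theorem~\ref{thm:compare}). If $N_\RR$ and $N_\RR'$ are independent real counts and $N_\CC$ is the complex count with the same parameters, then on a suitable probability space
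\begin{equation}\label{eq:intro}
\left|N_\CC-\tfrac12\left(N_\RR+N_\RR'\right)\right|\leq1 .
\end{equation}
The only assumptions are that the data are Gaussian and that there are at least as many noise-only samples as sensors. There is no condition on the number or strength of the signals, and the threshold may lie in the bulk of the spectrum, at an edge or in a gap. The complex determinant thus controls the mean, variance, tails and Gaussian fluctuations of the real count. The proof passes through a Pfaffian formula for the real count, which also gives the exact ROC of Roy's test for real data.

The following notation is used. The superscripts $T$ and $\dagger$ denote the transpose and the Hermitian transpose, $\etr(\cdot)=\exp\tr(\cdot)$, and $\Delta(v)=\prod_{i<j}(v_j-v_i)$. Inequalities between matrices refer to the positive definite order. We write $X\lest X'$ if $\Pr(X>x)\leq\Pr(X'>x)$ for all $x$.

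\section{Problem Formulation}

Let $\FF$ be $\RR$ or $\CC$. The receiver observes $p$ signal-plus-noise vectors with covariance $\mathbf{S}>0$ and $n\geq m$ noise-only vectors with covariance $\mathbf{R}>0$. All are independent, zero mean and Gaussian in $\FF^m$ (circular if $\FF=\CC$). The hypotheses are
\begin{equation*}
\mathcal{H}_0:\ \mathbf{S}=\mathbf{R},\qquad\qquad \mathcal{H}_1:\ \mathbf{S}\neq\mathbf{R}.
\end{equation*}
The detector uses the eigenvalues of $\widehat{\mathbf{R}}^{-1}\widehat{\mathbf{S}}$, formed from the two sample covariance matrices. Their law depends only on the eigenvalues $\sigma_1\geq\dots\geq\sigma_m>0$ of $\mathbf{R}^{-1}\mathbf{S}$. Let $\Sig$ be a real symmetric matrix with these eigenvalues. One signal with signal-to-noise ratio (SNR) $\gamma$ corresponds to $\Sig=\diag(1+\gamma,1,\dots,1)$.

Take independent Wishart matrices $\bW_1\sim\mathcal{W}_m(p,\Sig)$ and $\bW_2\sim\mathcal{W}_m(n,\bI)$ over $\FF$, and let $\lambda_1^\FF\geq\dots\geq\lambda_m^\FF$ be the eigenvalues of $\bW_1\bW_2^{-1}$. For a fixed $t>0$, the object of study is
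\begin{equation}
N_\FF=N_\FF(m,n,p;\Sig)=\#\{j:\ \lambda_j^\FF>t\}.
\end{equation}
A threshold $\mu_{\mathrm{th}}$ for $\widehat{\mathbf{R}}^{-1}\widehat{\mathbf{S}}$ corresponds to $t=p\mu_{\mathrm{th}}/n$. The detection and false alarm probabilities of Roy's test are the values of $\Pr(N_\FF\geq1)$ at $\Sig$ and at $\bI$, respectively.

It is convenient to combine the covariance and the threshold into
\begin{equation}
\bY=t(t\bI+\Sig)^{-1},\qquad\text{with eigenvalues } 0<y_1\leq\dots\leq y_m<1 .
\end{equation}
Let $\bX$ be an $m\times p$ matrix with density proportional to $\etr(-\bY\bX\bX^\dagger)$. Let $\bW$ be an independent Wishart matrix with $n$ degrees of freedom, whose density has the exponential factor $\etr(-(\bI-\bY)\bW)$. Conjugation by $(\bI-\bY)^{1/2}$ shows that
\begin{equation}\label{eq:inertia}
N_\FF\ \text{is distributed as the number of negative eigenvalues of}\ \ \bT=\bW-\bX\bX^\dagger .
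\end{equation}

\section{Distribution of the Eigenvalue Count}

\subsection{Preliminaries}

\begin{defn}[Reduced problem]\label{def:reduced}
Let $m,p\geq2$. Let $\bu$ be a random unit vector in $\RR^m$ whose density with respect to the uniform distribution is proportional to
\begin{equation}\label{eq:udens}
\left(t+\bu^T\Sig\bu\right)^{-(p-1)/2}\left(1+t\,\bu^T\Sig^{-1}\bu\right)^{-(n-1)/2}.
\end{equation}
Let the columns of $\bQ$ be an orthonormal basis of $\bu^\perp$, and put
\begin{equation}
\Sig_\bu=\bQ^T\left(\Sig-\frac{\Sig\bu\bu^T\Sig}{t+\bu^T\Sig\bu}\right)\bQ .
\end{equation}
The reduced count $M_\FF$ is a random variable that, given $\bu$, has the law of $N_\FF(m-1,n-1,p-1;\Sig_\bu)$. The same real distribution of $\bu$ is used for both fields.
\end{defn}

Write $\bY_\bu=\bQ^T\bY\bQ$. The Schur complement formulas give $\bY_\bu=t(t\bI+\Sig_\bu)^{-1}$, and show that \eqref{eq:udens} is proportional to
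\begin{equation}\label{eq:udens2}
\det(\bY_\bu)^{-(p-1)/2}\det(\bI-\bY_\bu)^{-(n-1)/2}.
\end{equation}
In particular, the eigenvalues of $\Sig_\bu$ interlace those of $\Sig$.

\begin{defn}[Forms of a path]\label{def:forms}
Let $\delta$ be an oriented path carrying a weight $\omega$. For polynomials $q$ and $r$, put
\begin{equation*}
\mu_\delta(q)=\int_\delta q\,\omega\,dv,\qquad
A_\delta(q,r)=\iint_{v<v'}\left[q(v)r(v')-r(v)q(v')\right]\omega(v)\omega(v')\,dv\,dv',
\end{equation*}
where $<$ is the order along $\delta$. All products of such forms are exterior products, with $(\mu\mu')(q,r)=\mu(q)\mu'(r)-\mu(r)\mu'(q)$. We set $U_\delta=(1+\mu_\delta)e^{A_\delta}$.
\end{defn}

In this notation, de Bruijn's formula \cite{deBruijn} states that the component of $U_\delta$ of degree $\ell$ is
\begin{equation}\label{eq:debruijn}
U_\delta(q_1,\dots,q_\ell)=\int_{v_1<\dots<v_\ell}\det[q_i(v_j)]\prod_{j}\omega(v_j)\,dv_j .
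\end{equation}
The elements $(1+\mu)e^A$ form a group. As for all iterated integrals \cite{Chen}, following $\delta$ by $\delta'$ gives $U_\delta U_{\delta'}$, reversing $\delta$ gives $U_\delta^{-1}$, and $U_\delta$ is invariant under homotopy when $\omega$ is holomorphic. Multiplying the weight by a constant $\kappa$ turns $U=(1+\mu)e^A$ into $U^{(\kappa)}=(1+\kappa\mu)e^{\kappa^2A}$.

\begin{defn}[Splitting of a polynomial]\label{def:split}
For a polynomial $q$ of degree less than $n+p$, write $q=f_q+g_q$, where both terms have degree less than $n+p$, $v^p$ divides $f_q$, and $(1-v)^n$ divides $g_q$. This splitting exists and is unique by the Chinese remainder theorem.
\end{defn}

\subsection{Finite Dimensional Analysis of the Count}

We begin with the complex case. Formulas of this kind are known (cf.\ \cite{Kumar}); we need the following form.

\begin{prop}\label{prop:complex}
Let $n\geq m\geq1$ and $p\geq1$, and let the $y_j$ be distinct. For any basis $q_1,\dots,q_m$ of the polynomials of degree less than $m$,
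\begin{equation}\label{eq:complex}
\E\,x^{N_\CC}=\frac{\det\left[f_{q_i}(y_j)+x\,g_{q_i}(y_j)\right]}{\det\left[q_i(y_j)\right]} .
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:complex}.
\end{IEEEproof}

For the real case, define, with principal branches,
\begin{equation}\label{eq:omega}
\omega(v)=v^{-(p+1)/2}(1-v)^{-(n+1)/2}\prod_{l=1}^m(v-y_l)^{-1/2}.
\end{equation}
Let $\cR$ be an upward vertical line that crosses $(y_m,1)$ and carries $\omega$. Let $\cL$ be an upward vertical line that crosses $(0,y_1)$ and carries the continuation of $\omega$ from the upper half-plane. This continuation equals $(-1)^m\omega$ in the lower half-plane. Put
\begin{equation*}
\cV_+=\{q:\ \deg q\leq m\},\qquad \cV_-=\{v(1-v)q:\ \deg q\leq m-2\}\subset\cV_+ .
\end{equation*}
These spaces have dimensions $m+1$ and $m-1$. For $q\in\cV_+$ we have
\begin{equation}\label{eq:decay}
q(v)\,\omega(v)=O\left(|v|^{-1-(n+p-m)/2}\right),\qquad |v|\to\infty,
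\end{equation}
so the forms of $\cR$ and $\cL$ are defined on $\cV_+$. Fix a basis of each space, and let $P|_\pm$ be the value on that basis of the component of $P$ of degree $m\pm1$.

\begin{prop}\label{prop:real}
Let $n\geq m\geq2$ and $p\geq2$, and put
\begin{equation}\label{eq:P}
P(z)=(1+\mu_\cR)(1+z\mu_\cL)\exp\left(A_\cR-z^2A_\cL\right).
\end{equation}
There are nonzero constants $c_+$ and $c_-$, independent of $z$, such that
\begin{equation}\label{eq:real}
(1+z)\,\E\,z^{N_\RR}=c_+\,P(z)|_+,\qquad\qquad \E\,(-z)^{M_\RR}=c_-\,P(z)|_- .
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:real}.
\end{IEEEproof}

\begin{rk}\label{rk:pf}
For odd $m$, $P(z)|_+$ is the Pfaffian of the matrix of $A_\cR-z^2A_\cL+z\mu_\cR\mu_\cL$, of order $m+1$. For even $m$, it is the Pfaffian of the matrix of $A_\cR-z^2A_\cL$ bordered by $\mu_\cR+z\mu_\cL$. The value $z=1$ determines $c_+$. In particular, $\Pr(\lambda_1^\RR\leq t)=2P(0)|_+/P(1)|_+$, which gives the ROC of Roy's test for real data and any $\Sig$.
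\end{rk}

The full and the reduced real problems are thus restrictions of the same form $P(z)$ to two nested spaces. This leads to the main result.

\begin{thm}\label{thm:main}
Let $n\geq m\geq2$, $p\geq2$, $\Sig>0$ and $t>0$. If $N_\RR$ and $M_\RR$ are independent, then
\begin{equation}\label{eq:main}
\left\lfloor\frac{N_\RR+M_\RR}{2}\right\rfloor\ \overset{d}{=}\ M_\CC .
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{rk}
The left side of \eqref{eq:main} counts the points of even rank, in the merged real spectra, that exceed $t$. If $\Sig=\bI$, then $\Sig_\bu=\bI$, and \eqref{eq:main} is the counting form of the Jacobi superposition law in \cite{FR}. For general $\Sig$ the reduced problem depends on $t$, and we make no claim about several thresholds jointly.
\end{rk}

\begin{rk}
For one signal of SNR $\gamma$, let $c=u_1^2$. The reduced problem again has one signal, of SNR $\eta=\gamma(1-c)(1+t)/(1+t+\gamma c)$, and the same value of $n-m$. For $p\geq m$, Theorem~\ref{thm:main} therefore identifies $\Pr(N_\RR+M_\RR\leq1)$ with the average over $\eta$ of the complex c.d.f.\ of \cite{CDAT}. When $n=m$ this reads
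\begin{equation*}
\Pr(N_\RR+M_\RR\leq1)=\left(\frac{t}{1+t}\right)^{(m-1)(p-1)}\E\left[\left(\frac{1+t+\gamma c}{1+t+\gamma}\right)^{p-1}\right].
\end{equation*}
\end{rk}

\section{Comparison of Real and Complex Detectors}

We now remove the random direction from the statement. The following lemma bounds the cost of doing so.

\begin{lem}\label{lem:interlace}
Let $n\geq m\geq2$ and $p\geq2$. Let the $m-1$ eigenvalues of $\Sig'$ interlace those of $\Sig$. Then, for either field,
\begin{equation*}
N_\FF(m,n,p;\Sig)-1\ \lest\ N_\FF(m-1,n-1,p-1;\Sig')\ \lest\ N_\FF(m,n,p;\Sig).
\end{equation*}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:interlace}.
\end{IEEEproof}

Take two independent copies of the real problem, with counts $N_\RR$ and $N_\RR'$. Let $\nu_1\geq\dots\geq\nu_{2m}$ be their merged eigenvalues, and put $\nu_0=+\infty$ and $\nu_{2m+1}=-\infty$.

\begin{thm}\label{thm:compare}
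Let $n\geq m\geq1$, $p\geq1$ and $\Sig>0$. Then
\begin{equation}\label{eq:order}
\nu_{2k+1}\ \lest\ \lambda_k^\CC\ \lest\ \nu_{2k-2},\qquad k=1,\dots,m .
\end{equation}
Equivalently, for each $t$ there is a coupling of $N_\CC$ with the independent pair $(N_\RR,N_\RR')$ in which \eqref{eq:intro} holds almost surely.
\end{thm}
\begin{IEEEproof}
If $m=1$ or $p=1$, all counts lie in $\{0,1\}$ and \eqref{eq:intro} is trivial. Otherwise, Lemma~\ref{lem:interlace}, applied conditionally on $\bu$, gives $N_\FF-1\lest M_\FF\lest N_\FF$. We use this on both sides of \eqref{eq:main} to obtain
\begin{equation}\label{eq:sandwich}
\left\lfloor\frac{N_\RR+N_\RR'-1}{2}\right\rfloor\ \lest\ N_\CC\ \lest\ \left\lfloor\frac{N_\RR+N_\RR'}{2}\right\rfloor+1 .
\end{equation}
The three variables in \eqref{eq:sandwich} are at least $k$ exactly when $\nu_{2k+1}>t$, $\lambda_k^\CC>t$ and $\nu_{2k-2}>t$, respectively. Hence \eqref{eq:order} is the same as \eqref{eq:sandwich} for all $t$. The two outer variables are nondecreasing functions of $N_\RR+N_\RR'$. Under the quantile coupling of this sum with $N_\CC$, both inequalities therefore hold almost surely. For integers, they are equivalent to \eqref{eq:intro}.
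\end{IEEEproof}

Since the bound does not involve the parameters, it passes to the classical limits of the $F$-matrix.

\begin{cor}\label{cor:limits}
The conclusions of Theorem~\ref{thm:compare} hold for the eigenvalues of
\begin{enumerate}
\item real and complex Wishart matrices $\mathcal{W}_m(p,\Sig)$, for all $m,p\geq1$ and $\Sig>0$;
\item $\mathbf{D}+\mathbf{G}$, where $\mathbf{D}$ is any fixed real symmetric matrix and $\mathbf{G}$ belongs to the Gaussian orthogonal or unitary ensemble, normalized by $\E|G_{ij}|^2=1$ for $i\neq j$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The order $\lest$ is preserved by increasing affine maps and by weak limits. As $n\to\infty$, the numbers $n\lambda_k^\FF$ converge in law to the eigenvalues of $\bW_1$. With $\Sig=\bI+\mathbf{D}/\sqrt p$, the matrix $(\bW_1-p\bI)/\sqrt p$ converges in law to $\mathbf{D}+\mathbf{G}$ as $p\to\infty$.
\end{IEEEproof}

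The next corollary shows how results for complex data carry over to real data.

\begin{cor}\label{cor:transfer}
In each of the models of Theorem~\ref{thm:compare} and Corollary~\ref{cor:limits}, the following hold.
\begin{enumerate}
\item For every threshold and every real $\theta$,
\begin{equation*}
\left|\E N_\RR-\E N_\CC\right|\leq1,\qquad
\left|\sqrt{\tfrac12\Var N_\RR}-\sqrt{\Var N_\CC}\right|\leq1,\qquad
\left|\ln\E\,e^{\theta N_\RR}-\tfrac12\ln\E\,e^{2\theta N_\CC}\right|\leq|\theta| .
\end{equation*}
\item For every $t$ and $1\leq k\leq m-1$,
\begin{equation*}
\Pr\left(\lambda_{k+1}^\RR>t\right)^2\leq\Pr\left(\lambda_{k}^\CC>t\right),\qquad
\Pr\left(\lambda_k^\RR\leq t\right)^2\leq\Pr\left(\lambda_{k+1}^\CC\leq t\right).
\end{equation*}
\item Along any sequence of parameters with $\Var N_\CC\to\infty$, we have $\Var N_\RR/\Var N_\CC\to2$. The standardized real count is then asymptotically standard normal if and only if the standardized complex count is.
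\end{enumerate}
\end{cor}
\begin{IEEEproof}
Part 1 follows from \eqref{eq:intro}, the independence of $N_\RR$ and $N_\RR'$, and the triangle inequality for standard deviations. For part 2, if both real counts are at least $k+1$, then \eqref{eq:intro} gives $N_\CC\geq k$. If both are at most $k-1$, it gives $N_\CC\leq k$.

In part 3, the variance ratio follows from part 1. By \eqref{eq:intro}, the standardized versions of $N_\CC$ and $N_\RR+N_\RR'$ differ by $o(1)$ in mean square. The latter has characteristic function $\phi(\theta/\sqrt2)^2$, where $\phi$ is that of the standardized $N_\RR$. The functions $\phi$ are equicontinuous and equal $1$ at the origin. Hence $\phi(\theta)^2\to e^{-\theta^2}$ for all $\theta$ if and only if $\phi(\theta)\to e^{-\theta^2/2}$ for all $\theta$.
\end{IEEEproof}

\begin{rk}\label{rk:sharp}
The constant in \eqref{eq:intro} cannot be smaller than $1/2$, because $N_\RR+N_\RR'$ can be odd. When $\Sig$ is a multiple of $\bI$, the value $1/2$ follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:interlace} with parameters $(m+1,n+1,p+1)$. We conjecture that $1/2$ is valid for every $\Sig$, but we have not proved this. Note also that \eqref{eq:order} gives no upper bound on $\lambda_1^\RR$. For that eigenvalue one has the exact formula of Remark~\ref{rk:pf}.
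\end{rk}

\section{Conclusion}

For Gaussian data with $n\geq m$, the superposition law between real and complex spectra survives an arbitrary population covariance, at the level of the count at one threshold. The smaller ensemble has to be taken along a random direction with density \eqref{eq:udens}. It follows that a complex count is within one of the average of two independent real counts, in every dimension and for every covariance. The determinant formulas of complex detection theory thus give uniform finite dimensional information about real data. The best constant in this comparison, and a version for several thresholds, remain open.

\appendices

\section{Proof of Proposition \ref{prop:complex}}\label{app:complex}

The argument is the spherical transform method for sums of Hermitian matrices \cite{KR}. Put $H(v)=v^p(1-v)^n$. The proper rational function $f_q/H$ has its only pole at $1$, and $g_q/H$ has its only pole at $0$. Hence there is a function $\varphi_q$, equal to a polynomial times $e^{-s}$ for $s>0$ and to a polynomial for $s<0$, such that
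\begin{equation}\label{eq:halves}
\int_0^\infty e^{vs}\varphi_q(s)\,ds=\frac{f_q(v)}{H(v)},\qquad
\int_{-\infty}^0e^{vs}\varphi_q(s)\,ds=\frac{g_q(v)}{H(v)},\qquad 0<v<1 .
\end{equation}
Let $\mathfrak{m}$ be the unitarily invariant signed measure on Hermitian matrices $\bT$ whose eigenvalues $s_j$ have density $\Delta(s)\det[\varphi_{q_i}(s_j)]$. Let $0<\bV<\bI$ have distinct eigenvalues $v_j$. Then $\etr(\bV\bT)$ is integrable against $|\mathfrak{m}|$. By the Harish-Chandra--Itzykson--Zuber formula \cite{Forrester}, its average over the unitary orbit of $\bT$ is a constant times $\det[e^{v_is_j}]/(\Delta(v)\Delta(s))$. Andr\'eief's identity now gives, for bounded $\chi$,
\begin{equation}\label{eq:andreief}
\int\etr(\bV\bT)\prod_j\chi(s_j)\,\mathfrak{m}(d\bT)
=C\,\frac{\det\left[\int e^{v_js}\chi(s)\varphi_{q_i}(s)\,ds\right]}{\det[q_i(v_j)]},
\end{equation}
where $C\neq0$ depends only on $m$ and the basis. For $\chi=1$ the right side is $C/\det H(\bV)$, and this extends to all $0<\bV<\bI$ by continuity.

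The matrix in \eqref{eq:inertia} satisfies $\E\etr(\boldsymbol{\Xi}\bT)=\det H(\bY)/\det H(\bY+\boldsymbol{\Xi})$ for small Hermitian $\boldsymbol{\Xi}$. By uniqueness of Laplace transforms, its law is $C^{-1}\det H(\bY)\etr(\bY\bT)\,\mathfrak{m}(d\bT)$. We obtain \eqref{eq:complex} from \eqref{eq:halves} and \eqref{eq:andreief} by taking $\chi(s)=x$ for $s<0$ and $\chi(s)=1$ for $s>0$.

\section{Proof of Proposition \ref{prop:real}}\label{app:real}

We first prove \eqref{eq:real} at $z=0$. We then show that, for irrational $n$, the case $z=0$ determines all the others. In this appendix all matrices are real, and $n\geq m$ may be any real number; the Wishart density still defines the models. The letter $C$ denotes nonzero constants that depend only on $(m,n,p)$ and the fixed bases, and are continuous in $n\geq m$.

For $\ell\in\{m-1,m,m+1\}$ put $n_\ell=n+\ell-m$ and $p_\ell=p+\ell-m$. The Wishart exponent
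\begin{equation*}
a=\tfrac12(n_\ell-\ell-1)=\tfrac12(n-m-1)
\end{equation*}
is the same for all three values of $\ell$.

\subsection{The Case $z=0$}

The Fourier step below is adapted from \cite{WKG}. There the dual matrix has the order of the sample size, and here it has order $m\pm1$. For $\ell\times\ell$ matrices $0<\bV<\bI$ and $\bT\geq0$, define
\begin{equation*}
\Pi_\ell(\bV)=\det(\bV)^{p_\ell/2}\det(\bI-\bV)^{n_\ell/2},\qquad
k_\ell(\bT)=\etr(-\bT)\,\E\det\left(\bT+\bX\bX^T\right)^a,
\end{equation*}
where $\bX$ is $\ell\times p_\ell$ with independent $\mathcal{N}(0,1/2)$ entries. The function $k_\ell$ is orthogonally invariant. By convolution, the matrix in \eqref{eq:inertia} with parameters $(\ell,n_\ell,p_\ell,\bV)$ has density
\begin{equation}\label{eq:conedens}
C\,\Pi_\ell(\bV)\etr(\bV\bT)\,k_\ell(\bT)\qquad\text{on the cone }\bT>0 .
\end{equation}
Put
\begin{equation*}
J_\ell=\int_{\RR^{m\times\ell}}\etr\left(\bY\bZ\bZ^T\right)k_\ell\left(\bZ^T\bZ\right)d\bZ,\qquad
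\mathcal{Z}=\int\Pi_{m-1}\left(\bQ^T\bY\bQ\right)^{-1}d\bQ,
\end{equation*}
where $d\bQ$ is the uniform distribution on $m\times(m-1)$ matrices with orthonormal columns. We claim that
\begin{equation}\label{eq:zero}
\Pr(N_\RR=0)=C\,\Pi_m(\bY)\,J_{m+1},\qquad\Pr(M_\RR=0)=C\,\mathcal{Z}^{-1}J_{m-1}.
\end{equation}

Recall that a $(d+1)\times d$ matrix with polar decomposition $\bQ\bT^{1/2}$ has volume element proportional to $d\bQ\,d\bT$ \cite[Ch.~2]{Muirhead}. By \eqref{eq:udens2} and \eqref{eq:conedens},
\begin{equation*}
\Pr(M_\RR=0)=C\,\mathcal{Z}^{-1}\iint_{\bT>0}\etr\left(\bQ^T\bY\bQ\bT\right)k_{m-1}(\bT)\,d\bT\,d\bQ,
\end{equation*}
which is the second formula in \eqref{eq:zero}. The same Jacobian, applied to $\bZ^T$, gives the first formula with $k_m(\bZ\bZ^T)$ in place of $k_{m+1}(\bZ^T\bZ)$. To compare the two, let an $(m+1)\times(p+1)$ matrix $\bX$ have last row $\mathbf{x}$ and remaining rows $\bX_1$. Then
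\begin{equation*}
\det\left((\bT\oplus0)+\bX\bX^T\right)=\|\mathbf{x}\|^2\det\left(\bT+\bX_1\mathbf{P}\bX_1^T\right),
\end{equation*}
where $\mathbf{P}$ is the projection of rank $p$ orthogonal to $\mathbf{x}$. Thus $k_{m+1}(\bT\oplus0)=\E\|\mathbf{x}\|^{2a}\,k_m(\bT)$, and \eqref{eq:zero} follows.

Now let $\ell=m\pm1$, and let $c\in(y_m,1)$ be the abscissa of $\cR$. Let $\rho$ be the density, on all symmetric matrices, of the matrix in \eqref{eq:inertia} with parameters $(\ell,n_\ell,p_\ell,c\bI)$. Consider the integrable function
\begin{equation*}
\varrho(\bT)=\int_{\RR^{m\times\ell}}\etr\left(-(c\bI-\bY)\bZ\bZ^T\right)\rho\left(\bT+\bZ^T\bZ\right)d\bZ .
\end{equation*}
If $\boldsymbol{\Xi}$ is symmetric with eigenvalues $\xi_j$, and $v_j=c+i\xi_j$, then Gaussian integration gives
\begin{equation}\label{eq:fourier}
\int\etr(i\boldsymbol{\Xi}\bT)\varrho(\bT)\,d\bT
=C\,\Pi_\ell(c\bI)\prod_{j=1}^\ell\left[v_j^{-p_\ell/2}(1-v_j)^{-n_\ell/2}\prod_{l=1}^m(v_j-y_l)^{-1/2}\right].
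\end{equation}
The bracket is $\omega(v_j)$ for $\ell=m+1$, and $v_j(1-v_j)\omega(v_j)$ for $\ell=m-1$. By \eqref{eq:decay}, the right side is integrable against $|\Delta(\xi)|\,d\xi$, and hence in $\boldsymbol{\Xi}$. So $\varrho$ equals a continuous function almost everywhere, namely the inverse transform of \eqref{eq:fourier}.

By \eqref{eq:conedens} and dominated convergence, $\varrho$ is itself continuous on $\bT>0$. The two functions therefore agree on this cone. The quantity $\det(s\bI+\bZ^T\bZ+\bX\bX^T)^a$ is monotone in $s$, so $\varrho(s\bI)\to C\,\Pi_\ell(c\bI)J_\ell$ as $s\downarrow0$. We evaluate the inverse transform at $\bT=0$ in eigenvalue coordinates and use \eqref{eq:debruijn}. This gives $J_{m\pm1}=C\,U_\cR|_\pm$. Since $P(0)=U_\cR$, we have shown that
\begin{equation}\label{eq:zero2}
\Pr(N_\RR=0)=c_+P(0)|_+,\quad \Pr(M_\RR=0)=c_-P(0)|_-,\qquad c_+=C\,\Pi_m(\bY),\quad c_-=C\,\mathcal{Z}^{-1}.
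\end{equation}

\subsection{Expansion of the Generating Functions}

Fix $\Sig$ and an irrational $n>m$, and put $\epsilon=1/(1+t)$. We say that a function of small $\epsilon>0$ has \emph{class} $j$ if it equals $\epsilon^{jn/2}h(\sqrt\epsilon)$, with $h$ holomorphic in a punctured neighborhood of $0$. Classes add under multiplication. Continuation twice around $\epsilon=0$ multiplies a function of class $j$ by $e^{2\pi ijn}$. These factors are distinct for distinct integers $j$, so a decomposition into finitely many classes is unique.

The matrix $(\bI-\bY)/\epsilon$ is holomorphic at $\epsilon=0$, with value $\Sig$. Hence $c_+$ has class $m$ and $c_-$ has class $m-1$. Define
\begin{equation*}
\psi_j(z)=(1-z)^{\lceil j/2\rceil}(1+z)^{\lfloor j/2\rfloor}.
\end{equation*}
We show that there are finitely many functions $F_j$ and $F_j^-$ of class $j$, independent of $z$, with
\begin{equation}\label{eq:probexp}
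\E\,z^{N_\RR}=\sum_{j\geq0}\psi_j(z)F_j,\qquad\E\,z^{M_\RR}=\sum_{j\geq0}\psi_j(z)F_j^- .
\end{equation}

Let $d=\min(m,p)$, and put $\tau_i=1/(1+\lambda_i^\RR)$ for $i\leq d$. Then $N_\RR=\#\{i:\tau_i<\epsilon\}$. Write $\bW_1=\bX\bX^T$, $\mathbf{B}=\bW_1+\bW_2$ and $\widehat\bX=\mathbf{B}^{-1/2}\bX$. When $\Sig=\bI$, a change of variables shows that $\mathbf{B}\sim\mathcal{W}_m(n+p,\bI)$ is independent of $\widehat\bX$, whose density is proportional to $\det(\bI-\widehat\bX\widehat\bX^T)^a$. For general $\Sig$, the ordered $\tau_i$ therefore have density
\begin{equation*}
\Delta(\tau)\,\Phi(\tau)\prod_{i=1}^dw(\tau_i),\qquad w(\tau)=\tau^a(1-\tau)^{(|p-m|-1)/2},
\end{equation*}
where $\Phi$ is the averaged likelihood ratio
\begin{equation*}
\Phi(\tau)=C\det(\Sig)^{-p/2}\,\E\etr\left(\tfrac12\left(\bI-\Sig^{-1}\right)\mathbf{B}^{1/2}\mathbf{O}\diag(1-\tau_1,\dots,1-\tau_d,0,\dots,0)\,\mathbf{O}^T\mathbf{B}^{1/2}\right).
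\end{equation*}
Here $\mathbf{B}\sim\mathcal{W}_m(n+p,\bI)$, and $\mathbf{O}$ is an independent Haar orthogonal matrix. Since $\bI-\Sig^{-1}<\bI$, the real part of the exponent is at most $\frac\vartheta2\tr\mathbf{B}$ for some $\vartheta<1$, on a complex neighborhood of $[0,1]^d\times\{\Sig\}$. So $\Phi$ is jointly holomorphic in $(\tau,\Sig)$ there. It is symmetric in $\tau$.

Apply Definition~\ref{def:forms} to subintervals of $(0,1)$ with the weight $w$. Through \eqref{eq:debruijn}, the resulting forms of degree $d$ act on continuous antisymmetric functions on $[0,1]^d$. Identities between the forms remain valid for such functions, because determinants of polynomials span a dense subspace. With $U_{(0,\epsilon)}=(1+\mu)e^A$, the generating function $\E z^{N_\RR}$ is the value on $\Delta\Phi$ of
\begin{equation*}
U_{(0,\epsilon)}^{(z)}\,U_{(\epsilon,1)}=U_{(0,\epsilon)}^{(z)}\,U_{(0,\epsilon)}^{-1}\,U_{(0,1)}
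=\left(1+(z-1)\mu\right)e^{(z^2-1)A}\;U_{(0,1)} .
\end{equation*}
The part of degree $j$ of $(1+(z-1)\mu)e^{(z^2-1)A}$ is $(-1)^{\lceil j/2\rceil}\psi_j(z)$ times that of $U_{(0,\epsilon)}$. This gives the first expansion in \eqref{eq:probexp}, with
\begin{equation*}
F_j=(-1)^{\lceil j/2\rceil}\int_{0<\tau_1<\dots<\tau_j<\epsilon}\ \int_{0<\tau_{j+1}<\dots<\tau_d<1}\Delta(\tau)\Phi(\tau)\prod_iw(\tau_i)\,d\tau .
\end{equation*}
Rescale $\tau_1,\dots,\tau_j$ by $\epsilon$. We find that $F_j$ is $\epsilon^{j(n-m+1)/2}$ times a function holomorphic near $[0,1)$. In particular, it has class $j$.

The same argument applies to $M_\RR$ given $\bu$, with the same weight $w$. Both $\Sig_\bu$ and the normalized density \eqref{eq:udens} are holomorphic in $\epsilon$ near $[0,1)$, uniformly in $(\bu,\bQ)$. Averaging over $\bu$ gives the second expansion. We have also shown that both generating functions are real analytic in $t\in(0,\infty)$.

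\subsection{Expansion of the Forms}

We show that, for $\ell=m\pm1$ and small $\epsilon$,
\begin{equation}\label{eq:formexp}
P(z)|_\pm=\sum_{j=0}^{\ell}\psi_j(-z)P_j^\pm,\qquad P_j^\pm\text{ of class }j-\ell\text{ and independent of }z .
\end{equation}

Let $\omega_+$ be the boundary value of $\omega$ on $(1,\infty)$ from above. The boundary value from below is $\kappa\omega_+$, with $\kappa=e^{-i\pi(n+1)}$. Put $\kappa'=(-1)^m\kappa$. Choose a real point $v_0>1$ in the annulus $1-y_1<|v-1|<1$, and let $\delta$ be the ray from $v_0$ to $+\infty$ with weight $\omega_+$. By \eqref{eq:decay}, both ends of $\cR$ and of $\cL$ can be bent onto this ray. Thus
\begin{equation}\label{eq:bend}
U_\cR=\left(U_\delta^{(\kappa)}\right)^{-1}U_{\delta_1}U_\delta,\qquad
U_\cL=\left(U_\delta^{(\kappa')}\right)^{-1}U_{\delta_2}U_\delta .
\end{equation}
Here $\delta_1$ is a clockwise loop from $v_0$ that passes between $y_m$ and $1$, and $\delta_2$ is the clockwise circle about $1$ through $v_0$.

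On the annulus, $q\omega$ is $(v-1)^{-\nu}$ times a Laurent series, with $\nu=(n+m+1)/2$. Neither $\nu$ nor $2\nu$ is an integer. We may therefore integrate term by term, with no constants of integration, to define $\mu_v$ and $A_v$ by
\begin{equation*}
\frac{d}{dv}\mu_v(q)=q(v)\omega(v),\qquad
\frac{d}{dv}A_v(q,r)=\left[\mu_v(q)r(v)-\mu_v(r)q(v)\right]\omega(v).
\end{equation*}
Put $K_v=(1+\mu_v)e^{A_v}$. For a path $\delta'$ in the annulus from $v$ to $v'$, we have $K_vU_{\delta'}=K_{v'}$, with the branch continued along $\delta'$. Indeed, both sides solve the above equations in $v'$ and agree at $v'=v$.

Let $K$ be $K_{v_0}$ for the branch $\omega_+$. Then $U_{\delta_2}=(K^{(\kappa')})^{-1}K$, and the two elements
\begin{equation*}
U_{\mathrm{out}}=KU_\delta=(1+b_0)e^{B_0},\qquad
U_{\mathrm{in}}=K^{(\kappa)}U_{\delta_1}K^{-1}=(1+b_1)e^{B_1}
\end{equation*}
do not depend on $v_0$. The choice $v_0=3/2$ shows that $b_0$ and $B_0$ are holomorphic at $\epsilon=0$, so they have class $0$. Next choose $v_0=1+2\sigma_1\epsilon$ and substitute $v=1+\epsilon\zeta$. The loop $\delta_1$ can be held fixed in the $\zeta$-plane. On it, and near $|\zeta|=2\sigma_1$, the function $\epsilon^{\nu}q\omega$ is holomorphic at $\epsilon=0$. Hence $b_1$ has class $-1$ and $B_1$ has class $-2$.

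Now \eqref{eq:bend} becomes $U_\cL=(U_{\mathrm{out}}^{(\kappa')})^{-1}U_{\mathrm{out}}$ and $U_\cR=(U_{\mathrm{out}}^{(\kappa)})^{-1}U_{\mathrm{in}}U_{\mathrm{out}}$. Multiplying out, we obtain
\begin{equation*}
\mu_\cL=(1-\kappa')b_0,\qquad A_\cL=(1-\kappa^2)B_0,\qquad
U_\cR=\left[1+(1-\kappa)b_0+b_1+(1+\kappa)b_1b_0\right]e^{A_\cL+B_1}.
\end{equation*}
Recall that $P(z)=U_\cR(1+z\mu_\cL)e^{-z^2A_\cL}$. The part of $P(z)$ whose degree has the parity of $m\pm1$ is therefore
\begin{equation*}
\left[(1+z)\mu_\cL+b_1\right]e^{(1-z^2)A_\cL+B_1}\quad(m\text{ even}),\qquad
\left[1+(1+z)b_1\mu_\cL\right]e^{(1-z^2)A_\cL+B_1}\quad(m\text{ odd}).
\end{equation*}
Consider a term of degree $\ell$ in which $\mu_\cL$ and $A_\cL$ together contribute degree $j$. It carries the factor $(1+z)^{\lceil j/2\rceil}(1-z)^{\lfloor j/2\rfloor}=\psi_j(-z)$, and it has class $j-\ell$. This proves \eqref{eq:formexp}.

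\subsection{Completion of the Proof}

Insert \eqref{eq:probexp} and \eqref{eq:formexp} into \eqref{eq:zero2}, and compare classes. We obtain
\begin{equation*}
P_0^+=0,\qquad c_+P_{j+1}^+=F_j,\qquad c_-P_j^-=F_j^- .
\end{equation*}
Since $\psi_{j+1}(-z)=(1+z)\psi_j(z)$, both formulas in \eqref{eq:real} follow for large $t$. Both sides are real analytic in $t$, so the formulas hold for all $t>0$. Finally, let $n$ decrease to an integer through irrational values. The probabilities and the contour integrals converge by dominated convergence, and $c_\pm$ have nonzero limits by \eqref{eq:zero2}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Here $n$ and $p$ are integers. Both laws in \eqref{eq:main} are continuous in $\Sig$, so we may assume that the $y_j$ are distinct. Put $x=z^2$ and $A=A_\cR-xA_\cL$. Let $q_1,\dots,q_{m-1}$ be the fixed basis of $\cV_-$. We write $\propto$ for equality up to a factor independent of $x$.

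\subsection{From Two Pfaffians to One Determinant}

For every integer $k\geq0$,
\begin{equation*}
x^{\lfloor k/2\rfloor}=\frac{(1+z)z^k-(1-z)(-z)^k}{2z}.
\end{equation*}
Write $P(\pm z)=P_0\pm zP_1$, with $P_0=(1+\mu_\cR)e^A$ and $P_1=(1+\mu_\cR)\mu_\cL e^A$. Proposition~\ref{prop:real} and independence give
\begin{equation}\label{eq:bilinear}
\E\,x^{\lfloor(N_\RR+M_\RR)/2\rfloor}=c_+c_-\left(P_1|_+\,P_0|_--P_0|_+\,P_1|_-\right).
\end{equation}
We claim that
\begin{equation}\label{eq:algebra}
P_1|_+\,P_0|_--P_0|_+\,P_1|_-=\left[A(\cdot,q_1)\cdots A(\cdot,q_{m-1})\,\mu_\cR\,\mu_\cL\right]\big|_+ .
\end{equation}
This is a polynomial identity in an arbitrary two-form $A$ and arbitrary one-forms $\mu_\cR,\mu_\cL$. Both sides transform in the same way under changes of the two bases. It thus suffices to check it for generic $A$ in convenient bases.

Let $m$ be odd. Then $A$ is nondegenerate on $\cV_-$, with Pfaffian $\pi_0=P_0|_-$. Complete the basis of $\cV_-$ by two vectors $e_1,e_2$ that are $A$-orthogonal to $\cV_-$. Then
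\begin{equation*}
P_0|_+=A(e_1,e_2)\,\pi_0,\qquad P_1|_+=A(e_1,e_2)\,P_1|_-+\pi_0\,(\mu_\cR\mu_\cL)(e_1,e_2).
\end{equation*}
The left side of \eqref{eq:algebra} is $\pi_0^2\,(\mu_\cR\mu_\cL)(e_1,e_2)$. The right side is a block triangular determinant with the same value.

Let $m$ be even. Choose a subspace of $\cV_-$ of dimension $m-2$ on which $A$ is nondegenerate, with Pfaffian $\pi_0$. Let $e_0,e_1,e_2$ be a basis of its $A$-orthogonal complement in $\cV_+$, with $e_0\in\cV_-$. After division by $\pi_0^2$, the claim becomes
\begin{equation*}
\mu_\cR(e_0)\,\mu_\cL A-\mu_\cL(e_0)\,\mu_\cR A=A(\cdot,e_0)\,\mu_\cR\mu_\cL
\end{equation*}
on this three-dimensional space. It follows by contracting $e_0$ into the four-form $\mu_\cR\mu_\cL A$, which vanishes there. This proves \eqref{eq:algebra}.

The left side of \eqref{eq:bilinear} equals $1$ at $x=1$. So $\mu_\cR$ and $\mu_\cL$ are linearly independent on $\cV_+$. Let $r_1,\dots,r_{m-1}$ be a basis of their common kernel, which does not depend on $x$. Then \eqref{eq:bilinear} and \eqref{eq:algebra} give
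\begin{equation}\label{eq:det1}
\E\,x^{\lfloor(N_\RR+M_\RR)/2\rfloor}\ \propto\ \det\left[A(r_i,q_j)\right]_{i,j=1}^{m-1}.
\end{equation}

\subsection{Evaluation of the Entries}

Let $r\in\cV_+$ satisfy $\mu_\cR(r)=\mu_\cL(r)=0$. In each open half-plane, define
\begin{equation*}
E(v)=\int_\infty^v r\,\omega,\qquad h(v)=\omega(v)E(v),
\end{equation*}
where the path stays in that half-plane. Let subscripts $+$ and $-$ denote boundary values on the real axis from above and below. Since $n$ and $p$ are integers, $\omega_-=\varsigma\,\omega_+$ with a constant sign $\varsigma$ on each interval between singular points. On such an interval
\begin{equation*}
h_--h_+=\omega_+\,(\varsigma E_--E_+),
\end{equation*}
and $\varsigma E_--E_+$ is constant, because its derivative vanishes.

On $(-\infty,0)$ and $(1,\infty)$ this constant is zero, since $E$ vanishes at infinity. On $(0,y_1)$ it equals $\mu_\cL(r)=0$, and on $(y_m,1)$ it equals $\mu_\cR(r)=0$. Hence $h$ is single-valued outside $[y_1,y_m]$, and
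\begin{equation*}
h_--h_+=d_k(r)\,|\omega|\qquad\text{on }(y_k,y_{k+1}),\quad k=1,\dots,m-1,
\end{equation*}
for some constants $d_k(r)$. By \eqref{eq:omega} and \eqref{eq:decay}, $h$ has a pole of order at most $p$ at $0$ and a pole of order at most $n$ at $1$. It is $O(|v|^{-n-p-1})$ at infinity and $O(|v-y_k|^{-1/2})$ at $y_k$.

Since $\mu_\cR(r)=\mu_\cL(r)=0$, Definition~\ref{def:forms} gives
\begin{equation*}
A_\cR(r,q)=2\int_\cR q\,h\,dv,\qquad A_\cL(r,q)=2\int_\cL q\,h\,dv .
\end{equation*}
On the lower half of $\cL$ the sign $(-1)^m$ occurs twice and cancels. Now split $q=f_q+g_q$. The function $f_qh$ is holomorphic to the left of $\cL$, the function $g_qh$ is holomorphic to the right of $\cR$, and both are $O(|v|^{-2})$. Thus $\int_\cL f_qh\,dv=\int_\cR g_qh\,dv=0$. We may then collapse the two lines onto the cut $[y_1,y_m]$:
\begin{equation}\label{eq:entry}
\tfrac12A(r,q)=\left(\int_\cR-\int_\cL\right)(f_q+xg_q)\,h\,dv
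=\sum_{k=1}^{m-1}d_k(r)\int_{y_k}^{y_{k+1}}(f_q+xg_q)\,|\omega|\,dv .
\end{equation}

\subsection{Identification with the Complex Problem}

The constants $d_k(r_i)$ do not depend on $x$. By \eqref{eq:det1} and \eqref{eq:entry},
\begin{equation}\label{eq:det2}
\E\,x^{\lfloor(N_\RR+M_\RR)/2\rfloor}\ \propto\ \int_{y_1<v_1<y_2<\dots<v_{m-1}<y_m}\det\left[f_{q_j}(v_k)+xg_{q_j}(v_k)\right]\prod_{k}|\omega(v_k)|\,dv_k .
\end{equation}
Write $q_j=v(1-v)\tilde q_j$. The splitting of $q_j$ for $(n,p)$ is $v(1-v)$ times the splitting of $\tilde q_j$ for $(n-1,p-1)$. Let $G(x;v)$ be the generating function of the complex count with parameters $(m-1,n-1,p-1)$, with $v_1,\dots,v_{m-1}$ in place of the $y_j$. By Proposition~\ref{prop:complex}, the integrand in \eqref{eq:det2} is a constant times
\begin{equation}\label{eq:final}
G(x;v)\ \times\ \prod_k v_k^{-(p-1)/2}(1-v_k)^{-(n-1)/2}\ \times\ \Delta(v)\prod_{k,l}|v_k-y_l|^{-1/2}.
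\end{equation}

If $\bu$ is uniform on the real unit sphere, the eigenvalues of $\bY_\bu$ have the Dixon--Anderson density. This density is proportional to the third factor of \eqref{eq:final} on the interlacing region \cite[Sec.~4.2]{Forrester}. The second factor is the weight \eqref{eq:udens2}. Hence the right side of \eqref{eq:det2} is proportional to $\E\,x^{M_\CC}$. Both generating functions equal $1$ at $x=1$, so they coincide.

\section{Proof of Lemma \ref{lem:interlace}}\label{app:interlace}

The count is the number of positive eigenvalues of $\bW_1-t\bW_2$. It is therefore stochastically increasing in $p$ and decreasing in $n$.

It is also stochastically increasing in each $\sigma_j$, by the following classical argument (cf.\ \cite{ADG}). The law of $\bW_2$ is rotation invariant, so $\bW_1$ may be replaced by the diagonal matrix of its ordered eigenvalues. The count increases with these eigenvalues. The nonzero ones are those of $\bX^\dagger\Sig\bX$, with $\bX$ standard Gaussian, and they increase with $\Sig$.

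Take $\Sig$ and $\Sig'$ diagonal, with decreasing entries. Put $\Sig_1=\diag(\sigma_1,\dots,\sigma_{m-1})$ and $\Sig_2=\diag(\sigma_2,\dots,\sigma_m)$, so that $\Sig_2\leq\Sig'\leq\Sig_1$.

First lower $\sigma_m$ to $0$. Only the leading $(m-1)\times(m-1)$ block of $\bW_2^{-1}$ then affects the nonzero eigenvalues of $\bW_1\bW_2^{-1}$. The inverse of this block has the law $\mathcal{W}_{m-1}(n-1,\bI)$. Hence
\begin{equation*}
N_\FF(m-1,n-1,p-1;\Sig')\ \lest\ N_\FF(m-1,n-1,p;\Sig_1)\ \lest\ N_\FF(m,n,p;\Sig).
\end{equation*}

Next raise $\sigma_1$ to $\infty$. Let the signal-plus-noise data matrix have first row $\sqrt{\sigma_1}\,\mathbf{x}$ and remaining rows $\bX_2$. Let $\bW_2'\sim\mathcal{W}_{m-1}(n,\bI)$ be the lower right block of $\bW_2$. Divide the first row and column of $\bW_1-t\bW_2$ by $\sqrt{\sigma_1}$, which preserves its inertia. The result converges to the almost surely nonsingular matrix
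\begin{equation*}
\begin{pmatrix}\|\mathbf{x}\|^2&\mathbf{x}\bX_2^\dagger\\ \bX_2\mathbf{x}^\dagger&\bX_2\bX_2^\dagger-t\bW_2'\end{pmatrix}.
\end{equation*}
The Schur complement of its first entry is $\bX_2\mathbf{P}\bX_2^\dagger-t\bW_2'$, where $\mathbf{P}$ is the projection of rank $p-1$ orthogonal to $\mathbf{x}$. Hence
\begin{equation*}
N_\FF(m,n,p;\Sig)\ \lest\ 1+N_\FF(m-1,n,p-1;\Sig_2)\ \lest\ 1+N_\FF(m-1,n-1,p-1;\Sig').
\end{equation*}

\begin{thebibliography}{99}
\bibitem{NS} R.~R. Nadakuditi and J.~W. Silverstein, ``Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, 2010.
\bibitem{CDAT} L.~D. Chamain, P.~Dharmawansa, S.~Atapattu, and C.~Tellambura, ``Detection of a signal in colored noise: A random matrix theory based analysis,'' arXiv:1901.09568, 2019.
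\bibitem{CDAT2} L.~D. Chamain, P.~Dharmawansa, S.~Atapattu, and C.~Tellambura, ``Eigenvalue based detection of a signal in colored noise: Finite and asymptotic analyses,'' arXiv:1902.02483, 2019.
\bibitem{Kumar} S.~Kumar, ``Gap probabilities and densities of extreme eigenvalues of random matrices: Exact results,'' arXiv:1507.08830, 2015.
\bibitem{James} A.~T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{DE} A.~Dubbs and A.~Edelman, ``The beta-MANOVA ensemble with general covariance,'' arXiv:1309.4328, 2013.
\bibitem{Chiani} M.~Chiani, ``Distribution of the largest root of a matrix for Roy's test in multivariate analysis of variance,'' \emph{J. Multivariate Anal.}, vol.~143, 2016.
\bibitem{JN} I.~M. Johnstone and B.~Nadler, ``Roy's largest root test under rank-one alternatives,'' \emph{Biometrika}, vol.~104, 2017.
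\bibitem{WWKK} T.~Wirtz, D.~Waltner, M.~Kieburg, and S.~Kumar, ``The correlated Jacobi and the correlated Cauchy--Lorentz ensembles,'' arXiv:1505.00675, 2015.
\bibitem{Mo} M.~Y. Mo, ``Rank 1 real Wishart spiked model,'' \emph{Comm. Pure Appl. Math.}, vol.~65, 2012.
\bibitem{BV} A.~Bloemendal and B.~Vir\'ag, ``Limits of spiked random matrices II,'' \emph{Ann. Probab.}, vol.~44, 2016.
\bibitem{WKG} T.~Wirtz, M.~Kieburg, and T.~Guhr, ``Limiting statistics of the largest and smallest eigenvalues in the correlated Wishart model,'' arXiv:1410.4719, 2014.
\bibitem{FR} P.~J. Forrester and E.~M. Rains, ``Interrelationships between orthogonal, unitary and symplectic matrix ensembles,'' in \emph{Random Matrix Models and Their Applications}, MSRI Publ., vol.~40. Cambridge Univ. Press, 2001.
\bibitem{Dyson} F.~J. Dyson, ``Statistical theory of the energy levels of complex systems. III,'' \emph{J. Math. Phys.}, vol.~3, 1962.
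\bibitem{Gunson} J.~Gunson, ``Proof of a conjecture by Dyson in the statistical theory of energy levels,'' \emph{J. Math. Phys.}, vol.~3, 1962.
\bibitem{deBruijn} N.~G. de~Bruijn, ``On some multiple integrals involving determinants,'' \emph{J. Indian Math. Soc.}, vol.~19, 1955.
\bibitem{Chen} K.-T. Chen, ``Iterated path integrals,'' \emph{Bull. Amer. Math. Soc.}, vol.~83, 1977.
\bibitem{KR} A.~B.~J. Kuijlaars and P.~Rom\'an, ``Spherical functions approach to sums of random Hermitian matrices,'' \emph{Int. Math. Res. Not.}, 2019.
\bibitem{Forrester} P.~J. Forrester, \emph{Log-Gases and Random Matrices}. Princeton Univ. Press, 2010.
\bibitem{ADG} T.~W. Anderson and S.~Das~Gupta, ``A monotonicity property of the power functions of some tests of the equality of two covariance matrices,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\end{thebibliography}
\end{document}
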